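\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\title{Sharp perturbation bounds for the rank-one approximation of symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best rank-one approximation is a standard way to recover a direction from a noisy symmetric tensor. For a rank-one tensor with $m\ge3$ modes and noise of relative spectral norm $\epsilon<1/2$, O'Hara showed that the angular error satisfies $\cos^m\theta\ge1-2\epsilon$. We replace this by a closed-form bound that is smaller at every noise level. It equals the worst possible error, in every dimension, if and only if $\epsilon\le\sin\frac{\pi}{2m}\cos^{m-1}\frac{\pi}{2m}$. For larger noise it is optimal up to a factor $1-O((m\theta)^{-5/2})$, and for four-mode tensors we determine the worst case exactly at all noise levels. We also show that the best rank-one approximation is unique when $\epsilon<1/m$, that this threshold is sharp, and that neither it nor the error bound needs symmetry. Below the threshold we find all possible principal eigenpairs, the largest possible spurious eigenvalue, and the exact worst-case radius of the basin of attraction of the Shifted Symmetric Higher Order Power Method (SS-HOPM).
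\end{abstract}

\section{Introduction}

In Independent Components Analysis, and in moment methods more generally, an unknown direction is estimated by the best rank-one approximation of an empirical symmetric tensor. The simplest model of this situation is
\begin{equation}\label{eq:model0}
\A=\lambda\,a^{\otimes m}+\E,\qquad \|a\|=1,\qquad \|\E\|\le\epsilon|\lambda|,
\end{equation}
where the noise $\E$ is measured in the spectral norm. The estimate is the principal eigenvector of $\A$, and its error is the angle $\theta$ that it makes with the line through $a$.

Several bounds on this error are known. O'Hara \cite[Theorem 1]{OHara} proved that the magnitude of the principal eigenvalue is within $\epsilon|\lambda|$ of $|\lambda|$, and that
\begin{equation}\label{eq:ohara}
\cos^m\theta\ge1-2\epsilon .
\end{equation}
This gives $\theta=O(\sqrt{\epsilon/m})$ for small $\epsilon$. Mu, Hsu and Goldfarb \cite{MHG} used the eigenvector equation to obtain the linear bound $10(\epsilon+\epsilon^2)$ on the distance between the vectors, more generally for orthogonally decomposable signals. Auddy and Yuan \cite{AY1,AY2} found the sharp first-order bound $(1+o(1))\epsilon$ between two orthogonally decomposable tensors, and first-order expansions under general noise of sufficiently small norm. These results do not identify the worst case at any fixed $\epsilon>0$.

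The best rank-one approximation is known to be unique for almost every tensor \cite{FO}, and in an explicit Frobenius-norm neighborhood of the symmetric rank-one tensors \cite{CLR}; see also \cite{JK} for three modes. In high dimensions, noise of small spectral norm can leave that neighborhood. On the algorithmic side, Montanari and Richard \cite{MR} showed that the unshifted power method ends up near $a$ if $\epsilon\le1/(2\mathrm{e}(m-1))$ and the starting vector has overlap at least $((m-1)\epsilon)^{1/(m-1)}$ with $a$. The basin of attraction of SS-HOPM was left open in \cite{OHara}.

We take up three questions. How large can $\theta$ really be? In Section~\ref{sec:structure} we prove a closed-form bound (Theorem~\ref{thm:bound}) and find exactly when it is attained (Theorem~\ref{thm:exact}). In the remaining range we solve the problem for $m=4$, the order used in Independent Components Analysis (Theorem~\ref{thm:four}), and show that the bound is asymptotically optimal in general (Theorem~\ref{thm:asymp}). When is the principal eigenpair unique, and how far is it from the others? The threshold is $\epsilon=1/m$, and below it we compute the worst-case separation (Theorems~\ref{thm:unique} and~\ref{thm:nonsym}). From which starting vectors must SS-HOPM find it? Section~\ref{sec:sshopm} gives the largest such spherical cap (Theorem~\ref{thm:basin}).

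The upper bound combines the comparison of Rayleigh quotients in \cite{OHara} with the use of the eigenvector equation in \cite{MHG}. Most of the work lies in the converse, where we must construct small noise that makes a prescribed vector the \emph{global} maximizer.

\section{Background and notation}

We follow the notation of \cite{KM,OHara}. Tensors are real, with $m\ge3$ modes and dimension $n\ge2$, and are symmetric except in Theorem~\ref{thm:nonsym}. The contraction of $\A$ with $m-r$ copies of $x$ is $\A x^{m-r}$. An \emph{eigenpair} $(x,\mu)$ satisfies $\A x^{m-1}=\mu x$ and $\|x\|=1$. The eigenvectors are the critical points of the \emph{generalized Rayleigh quotient} $\A x^m$ on the unit sphere. An eigenpair is \emph{principal} if $|\mu|$ equals the \emph{spectral norm} $\|\A\|=\max_{\|x\|=1}|\A x^m|$. The best symmetric rank-one approximations in the Frobenius norm are the tensors $\mu x^{\otimes m}$ with $(x,\mu)$ principal.

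Banach's theorem \cite{Banach} states that the multilinear form of a symmetric tensor obeys
\begin{equation}\label{eq:banach}
|\E(x_1,\dots,x_m)|\le\|\E\|\,\|x_1\|\cdots\|x_m\| .
\end{equation}
In particular, the noise measure $\beta(\E)/(m-1)=\max_{\|x\|=1}\|\E x^{m-2}\|$ of \cite{OHara} equals $\|\E\|$. After dividing (\ref{eq:model0}) by $\lambda\ne0$, we assume throughout that
\begin{equation}\label{eq:model}
\A=a^{\otimes m}+\E,\qquad \|\E\|\le\epsilon,\qquad 0<\epsilon<\tfrac12 .
\end{equation}
No bound on the angle is possible at $\epsilon=1/2$, as $\E=(y^{\otimes m}-a^{\otimes m})/2$ shows for a unit vector $y\perp a$. We identify $(x,\mu)$ with $(-x,(-1)^m\mu)$ and choose the sign so that $a^Tx=\cos\theta$ with $0\le\theta\le\pi/2$. Define
\[
D(t)=1-|\cos t|^m,\qquad G(t)=\sin t\cos^{m-1}t,\qquad B(t)=\frac{\sin^2t\,|\cos t|^{m-2}}{D(t)} .
\]
When the argument is omitted, it is $\theta$.

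\begin{lem}\label{lem:residual}
Let $x$ be a unit vector at angle $\theta$ from $a$. Then $(x,\mu)$ is an eigenpair of some tensor of the form (\ref{eq:model}) if and only if
\begin{equation}\label{eq:disc}
(\mu-\cos^m\theta)^2+G^2=\mu^2-2\mu\cos^m\theta+\cos^{2m-2}\theta\le\epsilon^2 .
\end{equation}
\end{lem}

\begin{proof}
The eigenvector equation says that $\E x^{m-1}=r$, where $r=\mu x-(\cos^{m-1}\theta)a$. The left side of (\ref{eq:disc}) is $\|r\|^2$, so necessity follows from (\ref{eq:banach}). Conversely, write $r=r_1x+r_2y$ with a unit vector $y\perp x$, and define
\[
\E z^m=\operatorname{Re}\big[(r_1-ir_2)(x^Tz+iy^Tz)^m\big].
\]
Then $\|\E\|=\|r\|$, and the gradient of this form at $x$ is $mr$.
\end{proof}

The forms in this proof are the Chebyshev forms, which are also extremal for the best rank-one approximation ratio \cite{AKU}.

Principal eigenpairs are harder to describe. Let $\eta_m(\theta)$ be the least norm of a tensor $\E$ for which $a^{\otimes m}+\E$ has a principal eigenvector at angle $\theta$ from $a$. The \emph{worst-case error} is
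\[
\Theta_m(\epsilon)=\max\{\theta:\eta_m(\theta)\le\epsilon\}.
\]
Both extrema are attained, by compactness. Let $T_m$ be the space of real binary forms of degree $m$ evaluated at $(\cos t,\sin t)$, with the maximum norm. It consists of the trigonometric polynomials whose frequencies are at most $m$ and have the parity of $m$. We call $e\in T_m$ \emph{admissible at $\theta$} if
\[
f(t)=\cos^mt+e(t)\quad\text{satisfies}\quad f(t)\le f(\theta)\ \text{ for }|t|\le\pi/2 .
\]
For $\theta<\pi/2$ this forces $e'(\theta)=mG(\theta)$.

\begin{lem}\label{lem:plane}
For $\epsilon<1/2$ and any $n\ge2$, we have $\eta_m(\theta)\le\epsilon$ if and only if some $e\in T_m$ with $\|e\|\le\epsilon$ is admissible at $\theta$.
\end{lem}

\begin{proof}
If $\|e\|\le\epsilon$, then $f\ge-\epsilon$ on $[-\pi/2,\pi/2]$ and $f(0)\ge1-\epsilon>\epsilon$. As $|f|$ has period $\pi$, admissibility means that $|f|$ is largest at $\theta$. Given $\E$ and a principal eigenvector $a\cos\theta+y\sin\theta$, with $y\perp a$ a unit vector, take $e(t)=\E(a\cos t+y\sin t)^m$. Conversely, given $e$, let $\E z^m$ be its binary form evaluated at $(a^Tz,y^Tz)$. Then $|\E z^m|$ and $|\A z^m|$ attain their maxima over the sphere in the plane of $a$ and $y$.
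\end{proof}

\begin{lem}[Bernstein--Szeg\H{o}; see {\cite[Section 5.1]{BE}}]\label{lem:BS}
Every $e\in T_m$ satisfies $e'(t)^2+m^2e(t)^2\le m^2\|e\|^2$. If equality holds at a point where $e'\ne0$, then $e(t)\equiv\|e\|\cos(mt-\varphi)$ for some $\varphi$.
\end{lem}

Our bound is expressed through the function
\begin{equation}\label{eq:Phi}
\Phi(\theta)=
\begin{cases}
G,& D\le G,\\[2pt]
\dfrac D2+\dfrac{G^2}{2D},& D>G,
\end{cases}
\qquad 0\le\theta\le\frac\pi2 .
\end{equation}
Note that $\Phi\ge G$.

\begin{lem}\label{lem:Phi}
(i) $D(t)$ is a concave increasing function of $\sin^2t$ that vanishes at zero. Also $B\le2/m$ and $D''\ge-2mD$.

(ii) There is $\theta_*$ such that $D<G$ on $(0,\theta_*)$ and $D>G$ on $(\theta_*,\pi/2]$. The function $\Phi$ increases strictly and continuously from $0$ to $1/2$, and $\Phi(\theta_*)>1/m$. On $[\theta_*,\pi/2)$ we have
\begin{equation}\label{eq:Phi2}
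1-2\Phi(\theta)=(1-B)\cos^m\theta=\frac{1-\cos^{m-2}\theta}{1-\cos^m\theta}\,\cos^m\theta,
\end{equation}
and $(1-2\Phi(\theta))/\cos^{m-1}\theta$ is decreasing.
\end{lem}

\begin{proof}
We have $D(t)=1-(1-\sin^2t)^{m/2}$. For $0<t<\pi/2$, the number $1/B(t)$ is the mean of $\frac m2v^{m/2-1}$ over $1\le v\le\cos^{-2}t$. So $B$ decreases from $2/m$, and $D''\ge-m(m-1)BD\ge-2mD$.

The ratio $G/D=B\cot\theta$ decreases strictly from $\infty$ to $0$, which gives $\theta_*$. The function $G$ increases until $\sin^2\theta=1/m$ and then decreases. At its maximum, $G/D\le2\sqrt{m-1}/m<1$, so $G$ increases on $[0,\theta_*]$. With $z=-\frac12\log\cos\theta$, we have on all of $(0,\pi/2)$
\[
1-D-\frac{G^2}{D}=(1-B)\cos^m\theta=\frac{\sinh((m-2)z)}{\sinh(mz)}\,\cos^{m-1}\theta .
\]
The quotient on the right decreases from $(m-2)/m$, because $z\coth z$ increases. Hence $D/2+G^2/(2D)$ increases strictly from $1/m$ to $1/2$ on $(0,\pi/2)$. It equals $G$ at $\theta_*$.
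\end{proof}

We write $\bar\theta=\Phi^{-1}(\epsilon)$ from now on.

\section{Worst-case structure of approximately-rank-one symmetric tensors}
\label{sec:structure}

We begin with the upper bound.

\begin{thm}\label{thm:bound}
Let $\A$ be given by (\ref{eq:model}). Every principal eigenpair $(x,\mu)$ satisfies
\begin{equation}\label{eq:region}
\mu\ge1-\epsilon,\qquad(\mu-\cos^m\theta)^2+G^2\le\epsilon^2 .
\end{equation}
Consequently $\Phi(\theta)\le\epsilon$. Thus $\eta_m\ge\Phi$ and $\Theta_m(\epsilon)\le\bar\theta$.
\end{thm}

\begin{proof}
We have $|\mu|\ge\A a^m\ge1-\epsilon>\epsilon$, while $\mu=\cos^m\theta+\E x^m\ge-\epsilon$. So $\mu\ge1-\epsilon$, and Lemma~\ref{lem:residual} gives the rest of (\ref{eq:region}). In particular $G\le\epsilon$, which settles the case $D\le G$.

Suppose $D>G$. If $\epsilon\ge D$, then $\epsilon\ge\Phi(\theta)$. Otherwise $\mu-\cos^m\theta\ge D-\epsilon>0$. Then $(D-\epsilon)^2+G^2\le\epsilon^2$, which rearranges to $\Phi(\theta)\le\epsilon$.
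\end{proof}

The bound (\ref{eq:ohara}) reads $D/2\le\epsilon$, and $\Phi>D/2$ on $(0,\pi/2)$. So Theorem~\ref{thm:bound} is stronger at every noise level. Its first branch is the analogue of the $\sin2\theta$ theorem of Davis and Kahan \cite{DK}. To decide when the bound is attained, we use Chebyshev forms as noise.

\begin{lem}\label{lem:harmonic}
Let $b\ge0$ and $0<\theta<\pi/m-b$, and put $\gamma=G(\theta)/\sin m(\theta+b)$. Then $e(t)=-\gamma\cos m(t+b)$ is admissible at $\theta$.
\end{lem}

\begin{proof}
If $-\pi/2\le t<-b$, the point $-2b-t$ has the same value of $e$ and is at least as close to $0$. On $[-b,0]$ both terms of $f$ increase. On $[\pi/m-b,\pi/2]$ both are largest at the left endpoint. So it suffices to maximize $f$ on $[0,\pi/m-b]$. Inside this interval $f'(t)=mG(t)(\gamma r(t)-1)$, where
\[
r(t)=\frac{\sin m(t+b)}{G(t)}
=m\,(\cos mb+\sin mb\cot mt)\prod_{1\le j<m/2}\Big(1-\frac{\tan^2t}{\tan^2(j\pi/m)}\Big).
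\]
Here we have factored $\sin(mt)/G(t)$, a polynomial in $\tan^2t$, by its roots. All factors are positive and nonincreasing, and those in the product decrease strictly. Since $\gamma r(\theta)=1$, the maximum is at $\theta$.
\end{proof}

\begin{thm}\label{thm:exact}
For $0<\theta<\pi/2$, we have $\eta_m(\theta)=\Phi(\theta)$ if and only if $\theta\le\pi/(2m)$. Equivalently, $\Theta_m(\epsilon)=\bar\theta$ if and only if
\[
\epsilon\le\epsilon_m:=\sin\frac{\pi}{2m}\cos^{m-1}\frac{\pi}{2m}.
\]
In this range $\Theta_m(\epsilon)$ is the least positive root of $\sin\theta\cos^{m-1}\theta=\epsilon$.
\end{thm}

\begin{proof}
If $\theta\le\pi/(2m)$, apply Lemma~\ref{lem:harmonic} with $b=\pi/(2m)-\theta$. Then $\gamma=G\le\Phi(\theta)<1/2$. Lemma~\ref{lem:plane} and Theorem~\ref{thm:bound} give $\eta_m(\theta)=G=\Phi(\theta)$.

Conversely, let $e$ be admissible at $\theta$ with $\|e\|\le\epsilon=\Phi(\theta)$. Recall that $e'(\theta)=mG>0$. If $D\le G$, then $\epsilon=G$, and Lemma~\ref{lem:BS} forces $e(t)=G\sin m(t-\theta)$. The inequality $f(\theta-\pi/m)\le f(\theta)$ now says $|\theta-\pi/m|\ge\theta$, so $\theta\le\pi/(2m)$.

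If $D>G$, then $f(\theta)\ge f(0)$ gives $e(\theta)\ge D+e(0)\ge D-\epsilon>0$. By Lemma~\ref{lem:BS},
\[
\epsilon^2=(D-\epsilon)^2+G^2\le e(\theta)^2+G^2\le\|e\|^2\le\epsilon^2 .
\]
Equality holds throughout, so $f(0)=f(\theta)$, $e(0)=-\epsilon$, and $e(t)=-\epsilon\cos mt$. Thus $0$ is a maximum of $f$. But $f''(0)=m(m\epsilon-1)>0$ by Lemma~\ref{lem:Phi}, a contradiction.
\end{proof}

For example, $\epsilon_3=3/8$ and $\epsilon_4=(1+\sqrt2)/8$. With $m=4$ and $\epsilon=0.3$, the bound (\ref{eq:ohara}) allows about $37.3^\circ$, whereas the true worst case is about $22.2^\circ$. For four modes we can also treat all larger angles.

\begin{thm}\label{thm:four}
Let $\pi/8<\theta<\pi/2$, and put $\xi=\cos2\theta$ and $\zeta=\sin2\theta$. Then
\begin{equation}\label{eq:four}
\eta_4(\theta)=\min_{p>0}\ 
\frac{\Big(p\,|p-\xi|+\sqrt{(p-\xi)^2+(1+p)^2\zeta^2}\Big)^2}{8p\,\big((p-\xi)^2+(1+p)\zeta^2\big)} .
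\end{equation}
\end{thm}

\begin{proof}
Define
\[
w_p(t)=\frac{p-\cos2t+i\sqrt{1+p}\,\sin2t}{2\sqrt p},\qquad
q_p(t)=\frac{\operatorname{Re}\big(w_p(t)\overline{w_p(\theta)}\big)}{|w_p(\theta)|}.
\]
Expanding shows that $|w_p(t)|^2+\cos^4t=(1+p)^2/(4p)$, and that the quotient in (\ref{eq:four}) equals $\nu_p:=\|q_p\|^2/2$. We have $q_p^2\le|w_p|^2$, with equality at $\theta$. So $q_p^2-\nu_p$ is admissible at $\theta$ and has norm $\nu_p$. Further, $|w_1|\le1$, with equality only where $\cos t=0$. There $w_1=1$, whereas $w_1(\theta)$ is not real, so $\nu_1<1/2$. By Lemma~\ref{lem:plane}, $\eta_4(\theta)\le\inf_p\nu_p<1/2$.

Now let $e$ be admissible at $\theta$ with the least norm $\epsilon=\eta_4(\theta)$. We claim that the nonnegative binary quartics $h=\epsilon+e$ and $f(\theta)-f$ are squares of real quadratic forms.

If $h$ is not a square, then $h=Z^2P$, where $Z$ is $1$ or a linear form and $P$ is positive definite. For small $\delta>0$, the function $\tilde h=h-\delta Z^2\sin^2(t-\theta)\in T_4$ satisfies $0\le\tilde h\le h$. It equals $h$ only at the zeros of $h$ and at $\theta$ modulo $\pi$. None of these points maximizes $h$, since $h'(\theta)=4G\ne0$. So $\tilde h-\|\tilde h\|/2$ is admissible and has norm less than $\epsilon$, a contradiction.

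If $f(\theta)-f$ is not a square, it equals $P\sin^2(t-\theta)$ with $P$ a positive definite quadratic form. Put $e_*(t)=G\sin4(t-\theta)$ and $f_*=\cos^4t+e_*$. Since $f_*'(\theta)=0$, the quartic $f_*(\theta)-f_*$ is also divisible by $\sin^2(t-\theta)$. Hence $(1-\delta)e+\delta e_*$ is admissible for small $\delta>0$. Its norm is less than $\epsilon$, because $G\le\Phi(\theta)<\epsilon$ by Theorem~\ref{thm:exact}. This proves the claim.

Write $h=q^2$ and $f(\theta)-f=r^2$, and let $w=q+ir$ and $R=\sqrt{f(\theta)+\epsilon}\ge1$. As binary forms,
\[
w\bar w=R^2-\cos^4t=L_-\bar L_-L_+\bar L_+,\qquad
L_\pm=\sqrt{R\pm1}\,\cos t+i\sqrt R\,\sin t .
\]
By unique factorization, $w$ equals $L_-\bar L_+$ or $L_-L_+$, up to conjugation and a constant of modulus one. Choose $p\ge1$ with $R=(1+p)/(2\sqrt p)$. Then $L_-\bar L_+=w_p$ and $L_-L_+=-\overline{w_{1/p}}$. As $w(\theta)$ is real, $q$ is $\pm q_p$ or $\pm q_{1/p}$. Finally $\|q\|^2=\|h\|\le2\epsilon$, so $\epsilon\ge\min(\nu_p,\nu_{1/p})$.
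\end{proof}

At large angles, Theorem~\ref{thm:bound} improves (\ref{eq:ohara}) by the term $G^2/(2D)$. The next theorem shows that, asymptotically, this term is all that can be gained. A single Chebyshev form no longer works, so we localize one near $\theta$ with a polynomial window.

\begin{thm}\label{thm:asymp}
If $\theta<\pi/2$ and $m\sin\theta\ge10^4$, then
\begin{equation}\label{eq:asymp}
\frac D2+\frac{G^2}{2D}\le\eta_m(\theta)\le\frac D2+\Big(1+\frac{205}{\sqrt{m\sin\theta}}\Big)\frac{G^2}{2D}.
\end{equation}
Consequently there is an absolute constant $C$ such that, for all $m\ge3$ and $0<\epsilon<1/2$,
\begin{equation}\label{eq:asymp2}
\big(1-C(m\bar\theta)^{-5/2}\big)\,\bar\theta\le\Theta_m(\epsilon)\le\bar\theta .
\end{equation}
\end{thm}

\begin{proof}
Put $s=\sin\theta$. Since $G/D=B\cot\theta\le2/(ms)<1$, the lower bound in (\ref{eq:asymp}) is Theorem~\ref{thm:bound}. For the upper bound, set
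\[
l=\big\lceil10\sqrt{m/s}\,\big\rceil,\qquad k=m-4l,\qquad
\omega=\frac{mG}{kD},\qquad \nu=\frac{D(1+\omega^2)}2,\qquad\varphi=2\arctan\omega .
\]
We have $4l/m\le41/\sqrt{ms}\le0.41$, so $k\ge m/2$. As $(1-v)^{-2}\le1+5v$ on $[0,0.41]$, we get $(m/k)^2\le1+205/\sqrt{ms}$. Hence $\nu$ is at most the right side of (\ref{eq:asymp}). Also $1-2\nu=(1-(m/k)^2B)\cos^m\theta>0$. By Lemma~\ref{lem:plane}, it suffices to find an admissible $e$ with $\|e\|\le\nu$. We note that $\omega\le2/(ks)$ and $\varphi\le10^{-3}$.

\emph{The construction.} Let $e_1(t)=\nu\cos(k(t-\theta)-\varphi)$. The parameters were chosen so that
\begin{equation}\label{eq:jet}
\nu+e_1(\theta)=D(\theta),\qquad e_1'(\theta)=mG(\theta)=D'(\theta).
\end{equation}
Let $e_0(t)=-\nu$ for even $m$ and $e_0(t)=-\nu\cos t$ for odd $m$. With $\rho=\sin(\pi/(2l))/s\le1$, define
\[
K(t)=\Big(\frac{\sin l(t-\theta)}{l\sin(t-\theta)}\Big)^2,\qquad
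V(t)=\sin^2\big(l\arcsin(\rho\sin t)\big),\qquad W=KV .
\]
The Fej\'er kernel $K$ lies in $T_{2l}$. So does $V$, which is a polynomial of degree $l$ in $\sin^2t$. Both take values in $[0,1]$ and equal $1$ at $\theta$. Therefore
\[
e=We_1+(1-W)e_0
\]
lies in $T_m$, has norm at most $\nu$, and gives $f(\theta)=1-\nu$. For $|t|\le\pi/2$ we have $\nu+e_0(t)\le\nu(1-\cos t)\le D(t)/2$, and so
\[
f(t)-f(\theta)\le J(t):=W(t)\big(\nu+|e_1(t)|-D(t)\big)-\tfrac12\big(1-W(t)\big)D(t).
\]
The function $J$ has period $\pi$. It remains to show $J(t)\le0$ when $\tau=t-\theta$ satisfies $|\tau|\le\pi/2$.

\emph{The range $|\tau|\le1/k$.} Here $e_1(t)\ge\nu\cos(1.001)\ge\nu/2$. Lemma~\ref{lem:Phi}(i) gives $D(t)\le(1+1/(ks))^2D(\theta)\le4\nu$. Thus
\[
(D-\nu-e_1)''(t)\ge-2mD(t)+k^2e_1(t)\ge(k^2/2-8m)\nu>0 .
\]
With (\ref{eq:jet}), this gives $D(t)\ge\nu+e_1(t)$, so $J(t)\le0$.

\emph{The range $1/k\le|\tau|\le\pi/2$.} We first bound the window. The function
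\[
l^2\csc^2l\tau-\csc^2\tau=\sum_{j=1}^{l-1}\csc^2(\tau+j\pi/l)
\]
is even and convex for $|\tau|<\pi/l$, so there it is at least its value $(l^2-1)/3\ge l^2/4$ at zero. For $\pi/l\le|\tau|\le\pi/2$ it is at least $l^2-l^2/4$. Hence $K\le(1+\frac14l^2\sin^2\tau)^{-1}$. Put $y=|\sin\tau|/s$ and $u=\min(1,|\sin t|/s)$. Using also $|\sin lv|\le l|\sin v|$, we obtain
\begin{equation}\label{eq:window}
K(t)\le\frac1{1+25msy^2},\qquad V(t)\le\frac{\pi^2}4u^2 .
\end{equation}
We have $u\ge1-y$ and $y\ge0.9/(ks)$, so $\omega^2\le\min(1,y)$ and $msy\ge0.9$. By Lemma~\ref{lem:Phi}(i), $D(t)\ge u^2D(\theta)$. Therefore
\[
2J(t)\le4\nu W-(1+W)D(t)\le D(\theta)\big[2(1+\omega^2)W-(1+W)u^2\big].
\]
If $y\le1/2$, then (\ref{eq:window}) gives $(1+20y)W\le1$, and convexity gives $2(1+y)/(1-y)^2\le2+20y$. So
\[
2(1+\omega^2)W\le(2+20y)Wu^2\le(1+W)u^2 .
\]
If $y\ge1/2$, then (\ref{eq:window}) gives $W\le\pi^2u^2/(25ms)\le u^2/4$, so $2(1+\omega^2)W\le u^2$. In both cases $J(t)\le0$, which proves (\ref{eq:asymp}).

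\emph{Passing to angles.} Let $N=m\bar\theta$. By enlarging $C$, we may assume that $N\ge10^4\pi$. Put $\theta=(1-8000N^{-5/2})\bar\theta\ge\bar\theta/2$ and $\delta=1000/(m\sqrt N)\le1/2$. Then $m\sin\theta\ge N/\pi\ge10^4$. From (\ref{eq:asymp}), (\ref{eq:Phi2}) and $B/(1-B)\le2/(m-2)$, we get
\[
1-2\eta_m(\theta)\ge(1-\delta)(1-2\Phi(\theta)).
\]
By the last assertion of Lemma~\ref{lem:Phi},
\[
\frac{1-2\Phi(\theta)}{1-2\epsilon}\ge\Big(\frac{\cos\theta}{\cos\bar\theta}\Big)^{m-1}
\ge1+(m-1)\theta(\bar\theta-\theta)\ge1+2\delta .
\]
Since $(1-\delta)(1+2\delta)\ge1$, we conclude that $\eta_m(\theta)\le\epsilon$. This proves (\ref{eq:asymp2}).
\end{proof}

The constants in Theorem~\ref{thm:asymp} are large, and we have not tried to optimize them.

We turn to uniqueness, and to the question raised in \cite{OHara} of how well the principal eigenvalue is separated from the others.

\begin{thm}\label{thm:unique}
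Let $\epsilon<1/m$, and let $\sigma$ be the unique root in $[0,1-1/m]$ of
\begin{equation}\label{eq:sigma}
\sigma^2-\frac{m-2}{m}\Big(\frac{m\sigma}{m-1}\Big)^{\frac{2m-2}{m-2}}=\epsilon^2 .
\end{equation}
\begin{enumerate}
\item[(a)] Every tensor (\ref{eq:model}) has exactly one eigenpair with $|\mu|>\sigma$. It is principal, and it is a nondegenerate maximum of the generalized Rayleigh quotient. Some tensor (\ref{eq:model}) has $\sigma$ as a non-principal eigenvalue.
\item[(b)] A pair $(x,\mu)$ is the principal eigenpair of some tensor (\ref{eq:model}) if and only if it satisfies (\ref{eq:region}).
\end{enumerate}
In contrast, for every $\epsilon>1/m$, some tensor (\ref{eq:model}) has two distinct best symmetric rank-one approximations.
\end{thm}

\begin{proof}
Put $\mu_0=1-1/m$, and for $\mu\ge0$ define
\[
F(\mu)=\min_{0\le c\le1}\big(\mu^2-2\mu c^m+c^{2m-2}\big).
\]
By Lemma~\ref{lem:residual}, $\mu\ge0$ is an eigenvalue of some tensor (\ref{eq:model}) exactly when $F(\mu)\le\epsilon^2$. The minimum occurs at $c^{m-2}=\min(1,\mu/\mu_0)$. So $F(\mu)=(1-\mu)^2$ for $\mu\ge\mu_0$, and on $[0,\mu_0]$ the function $F$ is given by the left side of (\ref{eq:sigma}). There it is concave in $\mu^2$, with $F(0)=0$ and
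\begin{equation}\label{eq:barrier}
F(\mu_0)=1/m^2>\epsilon^2 .
\end{equation}
Hence $\sigma$ is well defined, $\epsilon\le\sigma<\mu_0$, and $F>\epsilon^2$ on $(\sigma,1-\epsilon)$. Every eigenvalue therefore lies in
\begin{equation}\label{eq:split}
[-\epsilon,\sigma]\cup[1-\epsilon,1+\epsilon],
\end{equation}
and $\sigma$ occurs for some $\E$. Principal eigenvalues lie in the second interval.

Let $(x,\mu)$ be an eigenpair with $\mu\ge1-\epsilon$. By (\ref{eq:banach}), the matrix $M=\A x^{m-2}$ is within $\epsilon$ of a rank-one matrix, so at most one of its eigenvalues exceeds $\epsilon$. Since $Mx=\mu x$, it follows that $y^TMy\le\epsilon$ for unit vectors $y\perp x$. The second derivative of the Rayleigh quotient along the great circle in direction $y$ is
\[
m\big((m-1)y^TMy-\mu\big)\le m(m\epsilon-1)<0 .
\]
So $x$ is a nondegenerate local maximum.

To count these eigenpairs, let $Z$ be the set of $(\tau,x)$ such that $0\le\tau\le1$, $a^Tx\ge0$, and $x$ is an eigenvector of $a^{\otimes m}+\tau\E$ with eigenvalue $\mu\ge\mu_0$. This set is compact. On it, (\ref{eq:split}) gives $\mu\ge1-\epsilon>\mu_0$ and $(a^Tx)^m\ge\mu-\epsilon>0$. By nondegeneracy and the implicit function theorem, $Z$ is locally a graph over $\tau$. The number of its points above $\tau$ is therefore finite and constant. At $\tau=0$ the only point is $x=a$. This proves (a).

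If $(x,\mu)$ satisfies (\ref{eq:region}), then Lemma~\ref{lem:residual} makes it an eigenpair of some tensor (\ref{eq:model}), and by (a) it is principal. With Theorem~\ref{thm:bound}, this proves (b).

Finally, take $b=0$ in Lemma~\ref{lem:harmonic}. Then $f$ is even, so both $\theta$ and $-\theta$ give principal eigenvectors of the tensor built in Lemma~\ref{lem:plane}. The noise has norm $G(\theta)/\sin m\theta$, which tends to $1/m$ as $\theta\to0$.
\end{proof}

Part (b) shows that for $\epsilon<1/m$ no further constraint on the principal eigenpair can be added to (\ref{eq:region}). The error bound and the uniqueness threshold also hold without symmetry.

\begin{thm}\label{thm:nonsym}
Let $\A=a_1\otimes\dots\otimes a_m+\E$ be a real tensor of any dimensions, where $\|a_i\|=1$ and $|\E(x_1,\dots,x_m)|\le\epsilon<1/2$ for all unit vectors $x_i$. Let $\mu\,x_1\otimes\dots\otimes x_m$ be a best rank-one approximation, with $\mu>0$ and $\|x_i\|=1$. Then $\prod_ia_i^Tx_i=\cos^m\theta$ for an angle $\theta\in[0,\bar\theta]$ that satisfies (\ref{eq:region}). If $\epsilon<1/m$, the best rank-one approximation is unique.
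\end{thm}

\begin{proof}
Best rank-one approximations correspond to maxima of $\A(x_1,\dots,x_m)$ on the product of unit spheres, and the maximum value is at least $1-\epsilon$. Consider any critical point with value $\mu>\epsilon$, and put $c_i=a_i^Tx_i$. Then $P=\prod_ic_i\ge\mu-\epsilon>0$. After changing an even number of signs, all $c_i$ are positive. Write $P=\cos^m\theta$ and choose $i$ with $c_i\le\cos\theta$. The critical point equation in mode $i$ gives
\[
\epsilon^2\ge\|\mu x_i-(P/c_i)a_i\|^2=\mu^2-2\mu P+P^2/c_i^2\ge\mu^2-2\mu\cos^m\theta+\cos^{2m-2}\theta .
\]
This is (\ref{eq:disc}), so the first assertion follows as in Theorem~\ref{thm:bound}.

If $\epsilon<1/m$, it also follows that a critical value $\mu\ge1-1/m$ is at least $1-\epsilon$. At such a critical point, let $M_{ij}$ be the matrix obtained by contracting $\A$ with all the vectors except $x_i$ and $x_j$. Its second singular value is at most $\epsilon$, and $(\mu,x_i,x_j)$ is a singular triple. So for $y_i\perp x_i$ the Hessian satisfies
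\[
\sum_{i\ne j}y_i^TM_{ij}y_j-\mu\sum_i\|y_i\|^2\le\big((m-1)\epsilon-\mu\big)\sum_i\|y_i\|^2,
\]
and it is negative definite. The counting argument of Theorem~\ref{thm:unique}, applied to tuples with all $c_i\ge0$, shows that there is exactly one such critical point.
\end{proof}

By (\ref{eq:banach}), a best symmetric rank-one approximation is best among all rank-one tensors. Our symmetric examples therefore apply to Theorem~\ref{thm:nonsym} as well.

\section{Application of SS-HOPM under worst-case noise}
\label{sec:sshopm}

SS-HOPM, due to Kolda and Mayo \cite{KM}, is the iteration
\begin{equation}\label{eq:sshopm}
x_{k+1}=\frac{\A x_k^{m-1}+\alpha x_k}{\|\A x_k^{m-1}+\alpha x_k\|}.
\end{equation}
We keep the normalization (\ref{eq:model}); for $\lambda>0$ this measures the shift $\alpha$ in units of $\lambda$. Let $\epsilon<1/m$. By Lemma~\ref{lem:Phi}, $\bar\theta<\theta_*$, so $D(\bar\theta)\le G(\bar\theta)=\epsilon$. The equation $G=\epsilon$ has one other root $\theta_+\in(\bar\theta,\pi/2)$, and $G>\epsilon$ between the two roots. The ascent step in the next proof adapts the convexity arguments of \cite{KM} and \cite[Theorem 6]{OHara}.

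\begin{thm}\label{thm:basin}
Let $\A$ be given by (\ref{eq:model}) with $\epsilon<1/m$. Assume $\alpha\ge0$ and $2\alpha>(m+1)\epsilon-1$. Then SS-HOPM converges to the principal eigenvector from every unit vector $x_0$ with $a^Tx_0>\cos\theta_+$. For some tensor (\ref{eq:model}), the iteration has a non-principal fixed point with $a^Tx=\cos\theta_+$.
\end{thm}

\begin{proof}
For $\bar\theta<\psi<\theta_+$, let $C_\psi$ be the closed convex cone of vectors within angle $\psi$ of $a$. Let $x\in C_\psi$ be a unit vector. Then $\A x^{m-1}$ is within $\epsilon$ of $(a^Tx)^{m-1}a$, whose distance from the boundary of $C_\psi$ is at least $G(\psi)>\epsilon$. So $\A x^{m-1}+\alpha x$ lies in the interior of $C_\psi$.

It follows that the iterates are defined and stay in one such cone. Let $\psi$ be the upper limit of their angles with $a$. Along a subsequence, $x_k$ converges to a point of $C_\psi$ whose image under (\ref{eq:sshopm}) has angle exactly $\psi$. By the previous paragraph, this forces $\psi\le\bar\theta$. Hence
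\[
\liminf_k\A x_k^m\ge1-D(\bar\theta)-\epsilon\ge1-2\epsilon .
\]

Let $d=x_{k+1}-x_k$, and let $r\ge\A x_k^m+\alpha$ be the denominator in (\ref{eq:sshopm}). Then $d^T\A x_k^{m-1}=(r+\alpha)\|d\|^2/2$. For $z$ on the segment from $x_k$ to $x_{k+1}$ we have $a^Tz\ge0$ and $\|z\|\le1$, so $\A z^{m-2}\succeq-\epsilon I$. Taylor's formula gives
\[
\A x_{k+1}^m-\A x_k^m\ge\frac m2\big(\A x_k^m+2\alpha-(m-1)\epsilon\big)\|d\|^2 .
\]
The factor in parentheses has lower limit at least $1+2\alpha-(m+1)\epsilon>0$. Since $\A x_k^m$ is bounded, $x_{k+1}-x_k\to0$. Every limit point is thus an eigenvector at an angle $\theta\le\bar\theta$.

Let $\mu$ be its eigenvalue. We have $\cos^m\theta\ge1-\epsilon>\mu_0$, where $\mu_0=1-1/m$. If $\mu\le\mu_0$, then (\ref{eq:disc}) would remain true with $\mu_0$ in place of $\mu$, contrary to (\ref{eq:barrier}). So $\mu>\mu_0$, and by Theorem~\ref{thm:unique} the only limit point is the principal eigenvector.

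For the last claim, apply Lemma~\ref{lem:residual} with $\theta=\theta_+$ and $\mu=\cos^m\theta_+>0$. The resulting eigenvector is fixed by (\ref{eq:sshopm}). It is not principal, because $\theta_+>\bar\theta$.
\end{proof}

Any shift $\alpha\ge\epsilon/2$ meets the hypothesis, and so does $\alpha=0$ when $\epsilon<1/(m+1)$. Since $\sin^2\theta_+>1/m$, the condition $a^Tx_0\ge(\sqrt m\,\epsilon)^{1/(m-1)}$ is enough. Both the noise condition and the starting condition are weaker than those of \cite{MR}, and the limit is the best rank-one approximation itself.

\section{Conclusion}

The worst-case error of the best symmetric rank-one approximation does not depend on the dimension, and it is governed by an extremal problem for trigonometric polynomials. We solved this problem for every $m$ when $\epsilon\le\epsilon_m$, for every $\epsilon<1/2$ when $m=4$, and up to a relative error $O((m\bar\theta)^{-5/2})$ in general. We also showed that $1/m$ is the sharp noise threshold for uniqueness. Below it, the set of principal eigenpairs, the largest spurious eigenvalue, and the largest cap on which SS-HOPM must succeed are all explicit. For $m\ne4$ and $\epsilon>\epsilon_m$ we do not have an exact formula for $\Theta_m(\epsilon)$, and Theorem~\ref{thm:exact} shows that it lies strictly below our bound there.

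\end{document}
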